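\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Diag}{Diag}

\title{2D Eigenvalue Problem: Dimension-Free Bounds on the Number of
Separated Stationary Values of an Eigencurve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Su and Bai described the stationary points of the eigencurves of a Hermitian
pencil $A-\mu C$ by a two dimensional eigenvalue problem (2DEVP), and analyzed a
Rayleigh quotient iteration that computes one solution at a time. Algebraic
counts of the solutions grow with the order $n$ of the matrices. We give a count
that does not involve $n$. If $\|C\|\le1$ and $0\le\mu\le1$, then at most
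$O(k^8\log^4(1/\epsilon))$ 2D-eigenvalues on the $k$th largest eigencurve have
values that are pairwise $\epsilon$ apart. There is no assumption on $\|A\|$, on
eigenvalue gaps or on nonsingularity. For $k=2$ the worst case is
$\Theta(\log(1/\epsilon))$, so a bound in terms of $k$ alone is impossible. The
same order holds for the $\epsilon$-separated locally optimal values in the real
minimax problem of two Rayleigh quotients. With two parameters in place of $\mu$,
no polylogarithmic bound holds even for $k=2$.
\end{abstract}

\section{Introduction}

Let $A,C\in\mathbb{C}^{n\times n}$ be Hermitian. The 2D eigenvalue problem
(2DEVP) of Lu, Su and Bai asks for $\mu,\lambda\in\mathbb{R}$ and
$x\in\mathbb{C}^n$ with
\begin{equation}\label{eq:2devp}
(A-\mu C)x=\lambda x,\qquad x^HCx=0,\qquad x^Hx=1.
\end{equation}
In their terminology, $(\mu,\lambda)$ is a \emph{2D-eigenvalue} with
\emph{2D-eigenvector} $x$, and the eigenvalues
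$\lambda_1(\mu)\ge\dots\ge\lambda_n(\mu)$ of $A-\mu C$ are the \emph{sorted
eigencurves}. They take $C$ to be indefinite, which we will not need.

In \cite{I} it is shown that every local extremum of a sorted eigencurve, smooth
or not, is a 2D-eigenvalue. The 2D Rayleigh quotient iteration (2DRQI) is
introduced in \cite{II}, and its local quadratic convergence to a nonsingular
solution is proved in \cite{III}. On the convex curve $\lambda_1$, any solution
found by such a local method is a global minimizer. On $\lambda_k$ with $k\ge2$
this fails, and one would like to know how many different answers a local method
can return.

The counts supplied by algebra are quadratic in $n$: a generic pencil has
$n(n-1)$ complex critical points \cite{Ple}. They say little about the large
problems for which the 2DRQI and subspace methods \cite{KMMM} are designed, and
nothing about operators. Morse theory bounds the number of critical points from
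below \cite{BZ}. Two earlier results are independent of $n$. If $A$ and $C$
commute, the eigencurves are levels in an arrangement of lines, and in general
position $\lambda_k$ has at most $k$ local minima \cite{Cla}. For
Sturm--Liouville problems, a straight line meets the first $k$ eigencurves at
most $2k$ times \cite{BV}. The latter property limits the number of oscillations
at one level, but not the number of levels at which they occur.

In this paper we bound the number of these levels for arbitrary Hermitian pairs.
Call $\lambda_k(\mu)$ a \emph{stationary value} of $\lambda_k$ if $\mu\in[0,1]$
and $(\mu,\lambda_k(\mu))$ is a 2D-eigenvalue. Call a set of numbers
\emph{$\epsilon$-separated} if any two of them differ by at least $\epsilon$. Let
$N_k(\epsilon)$ be the largest size of an $\epsilon$-separated set of stationary
values of $\lambda_k$, over all $n\ge k$ and all Hermitian pairs with
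$\|C\|\le1$. Lipschitz continuity gives $N_k(\epsilon)\le1+1/\epsilon$. We will
prove that for all $k\ge1$ and $0<\epsilon\le\frac12$,
\begin{equation}\label{eq:main}
N_k(\epsilon)\le c_0\,k^8\log^4(1/\epsilon)
\qquad\mbox{and}\qquad
N_2(\epsilon)=\Theta(\log(1/\epsilon)),
\end{equation}
where $c_0$ is an absolute constant. Singular and multiple 2D-eigenvalues are
included.

The normalization is only a choice of units. For general $C$ and a $\mu$-interval
of length $l$, replace $\epsilon$ by $\epsilon/(l\|C\|)$. If $C$ is nonsingular,
then \eqref{eq:2devp} gives $\mu\|Cx\|^2=x^HCAx$, and the interval
$|\mu|\le\|A\|\|C^{-1}\|$ contains all 2D-eigenvalues.

Several of our tools are borrowed. Counting near-critical values by polynomial
approximation is due to Yomdin \cite{Yom}. Approximating a coercive parameter
dependent problem on a geometric partition is familiar from reduced basis methods
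\cite{MPT}, and the matrices of secant slopes below are Loewner matrices. These
tools do not suffice, since even the convex curve $\lambda_1$ can have
arbitrarily many corners. The main new step is to show that the 2D-eigenvalues,
unlike the curve that carries them, are confined to few regions, in each of which
the pencil reduces to a matrix function of order less than $4k$.

Section~\ref{sec:pre} fixes notation and derives an identity for secants of
eigencurves. Section~\ref{sec:tools} contains three results on perturbation and
approximation. Sections~\ref{sec:two} and~\ref{sec:k} treat the second and the
$k$th eigencurve, respectively. Section~\ref{sec:app} gives applications and two
examples that delimit the results, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Eigencurves and inertia}

Throughout, $\|\cdot\|$ is the 2-norm, $\|C\|\le1$, and the constants in
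$O(\cdot)$ are absolute. For a point $P=(\mu,\lambda)$ we write
\[
H(P)=H(\mu,\lambda)=A-\mu C-\lambda I .
\]
Let $n_+(M)$ be the number of positive eigenvalues of a Hermitian matrix $M$. It
is the largest dimension of a subspace on which $M$ is positive definite, and
$n_+(M+M')\le n_+(M)+n_+(M')$. Clearly
\begin{equation}\label{eq:inertia}
\lambda_k(\mu)\le\lambda\quad\Longleftrightarrow\quad n_+(H(\mu,\lambda))\le k-1 .
\end{equation}

The sorted eigencurves are 1-Lipschitz, and their local extrema are
2D-eigenvalues \cite[Sec.~5]{I}. The eigenvalues can also be arranged into real
analytic curves $\widetilde\lambda_i(\mu)$ with analytic unit eigenvectors
$x_i(\mu)$, and $\widetilde\lambda_i'=-x_i^HCx_i$ \cite[Sec.~2.1]{III}. On either
side of any point, a sorted eigencurve coincides locally with an analytic one.

We call a line $\lambda=p(\mu)$ \emph{transversal} if no $\widetilde\lambda_i$ is
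tangent to it over $[0,1]$. An analytic function has finitely many critical
values on $[0,1]$, so all but finitely many lines of a given slope are
transversal. Finally, replacing $(A,C)$ by $(A-C,-C)$ replaces $\mu$ by $1-\mu$.
Every statement below therefore has a mirror image.

\subsection{A secant identity}

\begin{lemma}\label{lem:secant}
Let $P_i=(\mu_i,v_i)$ and $P_j=(\mu_j,v_j)$ with $\mu_i\ne\mu_j$, and let
$\sigma_{ij}=(v_j-v_i)/(\mu_j-\mu_i)$. If $H(P_i)x_i=0$ and $H(P_j)x_j=0$, then
for all $(\mu,\lambda)$,
\begin{equation}\label{eq:secant}
x_i^HH(\mu,\lambda)x_j=\bigl(v_i+\sigma_{ij}(\mu-\mu_i)-\lambda\bigr)\,x_i^Hx_j .
\end{equation}
If $x_i$ is a 2D-eigenvector, then also $x_i^HH(\mu,\lambda)x_i=v_i-\lambda$.
\end{lemma}
\begin{proof}
Subtracting $x_i^HH(P_j)x_j=0$ from $x_i^HH(P_i)x_j=0$ gives
$x_i^HCx_j=-\sigma_{ij}x_i^Hx_j$. Both claims now follow from
$H(\mu,\lambda)=H(P_i)-(\mu-\mu_i)C-(\lambda-v_i)I$.
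\end{proof}

The next lemma is a matrix form of the classical bound on intersections with a
line \cite{BV}.

\begin{lemma}\label{lem:cross}
Let $0\le a<b\le1$. Over $(a,b)$, a transversal line $p$ meets the eigencurves in
at most $n_+(H(a,p(a)))+n_+(H(b,p(b)))$ points.
\end{lemma}
\begin{proof}
At each intersection $(\mu_j,p(\mu_j))$ take an analytic eigenvector $x_j$. By
transversality, $\gamma_j=x_j^H(C+p'I)x_j\ne0$. By \eqref{eq:secant}, the matrix
$[x_i^HH(\mu,p(\mu))x_j]$ is diagonal, and its diagonal entries are
$(\mu_j-\mu)\gamma_j$. Each entry is positive at $\mu=a$ or at $\mu=b$.
\end{proof}

\section{Results on perturbation and approximation of eigencurves}\label{sec:tools}

We first show that a 2D-eigenvalue of any multiplicity can be detected from
function values. Near it, one of the first $k$ sorted eigencurves fails to
descend in either direction.

\begin{lemma}\label{lem:witness}
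Let $(\mu,v)$ be a 2D-eigenvalue with $v=\lambda_k(\mu)$, and let
$0<\tau,\eta\le\frac12$. Then there exist $i\le k$ and $t$ with
$\eta(\tau^2/32)^k\le t\le\eta$ such that
\[
v\le\lambda_i(\mu)\le v+\tau t/4
\qquad\mbox{and}\qquad
\lambda_i(\mu\pm t)\ge v-\tau t/4 .
\]
\end{lemma}
\begin{proof}
Let $g_j=\eta(\tau^2/32)^j$. The matrix $H(\mu,v)$ has at most $k-1$ positive
eigenvalues, so one of the intervals $(g_{j+1},g_j]$, $0\le j\le k-1$, contains
none. Let $\mathcal U$ be the span of the eigenvectors for eigenvalues greater
than $g_j$. Put $i=\dim\mathcal U+1\le k$ and $t=\tau g_j/8$. Then $t$ lies in
the stated range, and $0\le\lambda_i(\mu)-v\le g_{j+1}=\tau t/4$.

A 2D-eigenvector $x$ is orthogonal to $\mathcal U$. For $z=u+\alpha x$ with
$u\in\mathcal U$, the condition $x^HCx=0$ gives
\[
z^HH(\mu\pm t,v)z\ge(g_j-t)\|u\|^2-2t\|u\||\alpha|
\ge-\frac{t^2}{g_j-t}|\alpha|^2\ge-\frac{\tau t}{4}\|z\|^2 .
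\]
These vectors form a subspace of dimension $i$, and the Courant--Fischer theorem
gives the last inequality.
\end{proof}

Next we approximate the eigencurves above a line segment whose endpoints have
small positive inertia. Let $0\le a<b\le1$ and let $p$ be affine with $|p'|\le1$.
For $\mu_c\in(a,b)$ and $0<d_c\le1$, put $\rho_c=\min\{\mu_c-a,\,b-\mu_c\}$ and
define the box
\begin{equation}\label{eq:box}
\mathcal B=\bigl\{(\mu,\lambda)\ :\ |\mu-\mu_c|<\rho_c/4,\quad
|\lambda-p(\mu)-d_c|<d_c/4\bigr\}.
\end{equation}

\begin{lemma}\label{lem:schur}
Let $r=n_+(H(a,p(a)))+n_+(H(b,p(b)))\ge1$ and $0<\delta\le d_c/2$. There is a
matrix polynomial $\widetilde S(\mu,\lambda)$, Hermitian for real arguments, of
order at most $r$ and total degree at most $\log_2(1/\delta)+5$, such that
$\det\widetilde S\not\equiv0$ and
\begin{equation}\label{eq:sandwich}
n_+(H(\mu,\lambda+\delta))\le n_+(\widetilde S(\mu,\lambda))
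\le n_+(H(\mu,\lambda-\delta))\qquad\mbox{on }\mathcal B .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal W$ be the sum of the positive eigenspaces of $H(a,p(a))$ and
$H(b,p(b))$, so that $1\le\dim\mathcal W\le r$. With respect to
$\mathcal W\oplus\mathcal W^\perp$, write
\[
H=\begin{bmatrix}H_{11}&H_{12}\\H_{21}&-N\end{bmatrix},\qquad
N(\mu,\lambda)=\frac{b-\mu}{b-a}N_a+\frac{\mu-a}{b-a}N_b+(\lambda-p(\mu))I .
\]
Here $N_a$ and $N_b$ are the values of $N$ at the two endpoints, and both are
positive semidefinite. Let $N_c\succeq d_cI$ be the value of $N$ at the center of
$\mathcal B$, and put
\[
\Delta=N_c-N,\qquad Z=N_c^{-1/2}\Delta N_c^{-1/2}.
\]
Both are affine in $(\mu,\lambda)$. On $\mathcal B$, each of the three
coefficients of $N$ differs from its central value by less than a quarter of that
value. Hence $\|Z\|\le\frac14$ and $N\succeq\frac34d_cI\succeq\delta I$.
Furthermore, $\mu$ and $\lambda$ differ from their central values by at most
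$\frac18$ and $\frac38$, so $\|\Delta\|\le1$.

Let $\ell=\lceil\log_2(1/\delta)\rceil+3$, and truncate the Neumann series of
$N^{-1}$ to
\[
T=N_c^{-1/2}(I+Z+\dots+Z^{\ell-1})N_c^{-1/2}.
\]
Since $N=N_c^{1/2}(I-Z)N_c^{1/2}$, we have
\[
N(N^{-1}-T)N=N_c^{1/2}(I-Z)Z^\ell N_c^{1/2}
=\Delta N_c^{-1/2}(I-Z)Z^{\ell-2}N_c^{-1/2}\Delta .
\]
The norm of the last expression is at most $20\cdot4^{-\ell}/d_c\le\delta/2$.
Therefore
\begin{equation}\label{eq:neumann}
\pm(N^{-1}-T)\preceq\tfrac{\delta}{2}N^{-2}.
\end{equation}

Define $\widetilde S=H_{11}+H_{12}TH_{21}+\gamma I$, where
$\gamma\in[0,\delta/2]$ is chosen to make $\widetilde S$ nonsingular at the
center. Its degree is at most $\ell+1$. Let
\[
X=\begin{bmatrix}I\\N^{-1}H_{21}\end{bmatrix},\qquad
S=X^HHX=H_{11}+H_{12}N^{-1}H_{21}.
\]
As $X^HX=I+H_{12}N^{-2}H_{21}$, inequality \eqref{eq:neumann} gives
$\pm(S-\widetilde S)\preceq\frac\delta2X^HX$. In particular
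$\widetilde S\preceq X^H(H+\delta I)X$, which proves the right inequality in
\eqref{eq:sandwich}.

For the left one, write an arbitrary vector as $z=Xw+e$ with $w\in\mathcal W$ and
$e\in\mathcal W^\perp$. Then $z^HHz=w^HSw-e^HNe$ and
$\|Xw\|^2\le2\|z\|^2+2\|e\|^2$. Thus
\[
w^H\widetilde Sw\ge z^HHz+e^HNe-\delta\|z\|^2-\delta\|e\|^2\ge z^H(H-\delta I)z .
\]
So the map $z\mapsto w$ takes any subspace on which $H-\delta I$ is positive
definite injectively to one on which $\widetilde S$ is positive definite.
\end{proof}

The last result of this section is a standard consequence of B\'ezout's theorem,
by which coprime polynomials of degrees $D_1,D_2$ in two variables have at most
$D_1D_2$ common zeros.

\begin{lemma}\label{lem:bezout}
Let $F(\mu,\lambda)\not\equiv0$ be a real polynomial of degree at most $D$, where
$D\ge1$. Let $\tau>0$, and let $J_0$ be the projection of $\mathcal B$ to the
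$\mu$-axis. There is a set $Y\subset J_0$ with $|Y|\le6D^2$ such that, over each
component $J$ of $J_0\setminus Y$, the zeros of $F$ in $\mathcal B$ form finitely
many disjoint graphs of analytic functions $\zeta:J\to\mathbb R$. Each $\zeta$
satisfies one of
\[
\zeta'\ge\tau,\qquad\zeta'\le-\tau,\qquad|\zeta'|\le\tau
\]
on the whole of $J$.
\end{lemma}
\begin{proof}
Put into $Y$ the at most $D$ zeros of the factors of $F$ that depend on $\mu$
only. Let $F_0$ be the product of the other distinct irreducible factors. Then
$F_0$ and $\partial_\lambda F_0$ are coprime, and we add the abscissae of their
at most $D^2$ common zeros. We also add those of the at most $2D$ points where
the top or bottom edge of $\mathcal B$ meets a factor that does not vanish on the
whole edge. The implicit function theorem now gives the graphs, and each graph
belongs to a single irreducible factor $Q$.

On such a graph, $\zeta'=\pm\tau$ means
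$\partial_\mu Q\pm\tau\partial_\lambda Q=0$. This polynomial has lower degree
than $Q$. Either it vanishes identically, and then $\zeta'\equiv\pm\tau$, or it
is coprime to $Q$. In the second case we add the abscissae of the common zeros.
Over all factors and both signs there are at most $2D^2$ of them.
\end{proof}

\section{Stationary values of the second eigencurve}\label{sec:two}

In this section we determine the order of $N_2(\epsilon)$.

\subsection{Relative position of 2D-eigenvalues}

Let $P_j=(\mu_j,v_j)$ denote 2D-eigenvalues on $\lambda_2$, with 2D-eigenvectors
$x_j$ and secant slopes $\sigma_{ij}$. Along a rising staircase of such points,
the slope more than doubles at each step.

\begin{lemma}\label{lem:double}
If $\mu_0<\mu_1<\mu_2$ and $v_0<v_1<v_2$, then $\sigma_{12}>2\sigma_{01}$.
\end{lemma}
\begin{proof}
Let $y_j=v_j-v_0$ and $E=y_1-\sigma_{12}(\mu_1-\mu_0)$. By
Lemma~\ref{lem:secant}, the matrix $[x_i^HH(P_0)x_j]_{i,j=1,2}$ has diagonal
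entries $y_1,y_2>0$ and off-diagonal entry $E\,x_1^Hx_2$. By \eqref{eq:inertia}
it is not positive definite, so $|E|\ge\sqrt{y_1y_2}>y_1$. Since $E<y_1$, we get
$E<-y_1$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:order}
It is impossible that $v_0<v_1<v_2<v_3$ and $\mu_0<\mu_3<\mu_2<\mu_1$.
\end{lemma}
\begin{proof}
Assume these inequalities, and let $\mu'\in(\mu_0,\mu_3)$ be the first point
after $\mu_0$ with $\lambda_2(\mu')=v_2$. The analytic eigencurve that equals
$\lambda_2$ just left of $\mu'$ has nonnegative slope at $\mu'$. Hence there is a
unit vector $u$ with $H(\mu',v_2)u=0$ and $u^HCu\le0$. For $M=H(\mu_1,v_2)$,
Lemma~\ref{lem:secant} gives $x_2^HMx_2=u^HMx_2=0$. Moreover
$u^HMu=-(\mu_1-\mu')u^HCu\ge0$.

Since $\lambda_2(\mu_1)<v_2$, the matrix $M$ is not positive semidefinite on any
plane. So $u$ is parallel to $x_2$. As $\mu'\ne\mu_2$, this forces $Cx_2=0$, and
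$v_2$ is an eigenvalue of $A-\mu C$ for every $\mu$. At $\mu_0$ and at $\mu_1$ it
exceeds $\lambda_2$ and hence equals $\lambda_1$. By convexity,
$\lambda_1(\mu_3)\le v_2<v_3=\lambda_2(\mu_3)$, a contradiction.
\end{proof}

\subsection{An arrowhead pair}

For $m\ge1$ and $1\le j\le m$, let $t_j=32^{-j}$. Define a real symmetric pair of
order $m+1$ by
\begin{equation}\label{eq:arrow}
A-\mu C=\begin{bmatrix}1&w^T\\w&\Diag(d_1,\dots,d_m)\end{bmatrix},\qquad
w_j=\sqrt{t_j}\,(\mu-t_j),\quad d_j=t_j^3(2\mu-t_j).
\end{equation}
Then $C$ is indefinite and $\|C\|\le31^{-1/2}+2\cdot32^{-3}<1$.

\begin{lemma}\label{lem:arrow}
On the interval $[t_j/2,\,2t_j]$, the pair \eqref{eq:arrow} satisfies
$\lambda_1\ge1$, $\lambda_2\le3t_j^4$ and $\lambda_3<t_j^4/2$. Furthermore,
$\lambda_2(t_j)=t_j^4$, and $\lambda_2<t_j^4/2$ at both endpoints.
\end{lemma}
\begin{proof}
On this interval,
\[
0\le d_j\le3t_j^4,\qquad d_i\le t_j^4/8192\ \ (i>j),\qquad
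d_i\le-\tfrac78t_i^4\ \ (i<j).
\]
The first three bounds follow from the entry $1$ and Cauchy interlacing. At
$\mu=t_j/2$ we have $d_j=0$, so $\lambda_2\le\max_id_i<t_j^4/2$. At $\mu=t_j$ we
have $w_j=0$, so $t_j^4=d_j=\max_id_i$ is an eigenvalue. It is smaller than
$\lambda_1$, and by interlacing it equals $\lambda_2$.

Now let $\mu=2t_j$ and $\lambda=t_j^4/2$. The block $\Diag(d_i-\lambda)$ is
nonsingular with exactly one positive entry. We have $w_i^2\le t_i^3$ for $i<j$,
and $w_i^2\le4t_it_j^2$ for $i>j$. Hence its Schur complement satisfies
\[
1-\lambda+\sum_{i\ne j}\frac{w_i^2}{\lambda-d_i}-\frac{w_j^2}{d_j-\lambda}
\le\frac1{t_j}\Bigl(\frac1{32}+\frac{8}{7\cdot31}+\frac{4}{0.49\cdot31}
-\frac25\Bigr)<0 .
\]
So $H(\mu,\lambda)$ is nonsingular with one positive eigenvalue, and
$\lambda_2(2t_j)<\lambda$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:two}
For $0<\epsilon\le\frac12$,
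\[
\Bigl\lfloor\frac{\log_2(1/\epsilon)-1}{20}\Bigr\rfloor\le N_2(\epsilon)
\le4\log_2(1/\epsilon)+9 .
\]
The lower bound also holds for $N_k(\epsilon)$ for every $k\ge2$.
\end{theorem}
\begin{proof}
Take 2D-eigenvalues on $\lambda_2$ with $\epsilon$-separated values, and let
$P_0$ be the lowest. List those to the right of $P_0$ by increasing value. By
Lemma~\ref{lem:order}, their abscissae contain no decreasing subsequence of
length three. The abscissae therefore split into two increasing subsequences,
namely the running maxima and the rest.

In such a subsequence with $q\ge2$ points, the $q-1$ consecutive secant slopes
lie in $[\epsilon,1]$. Lemma~\ref{lem:double} gives $2^{q-2}\epsilon\le1$, that
is, $q\le2+\log_2(1/\epsilon)$. The points to the left of $P_0$ are handled by
the mirror image. Four subsequences and the point $P_0$ give the upper bound.

By Lemma~\ref{lem:arrow}, the second eigencurve of \eqref{eq:arrow} has a local
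maximum with value in $[t_j^4,3t_j^4]$ for each $j\le m$. Any two of these values
differ by more than $t_m^4/2=2^{-20m-1}$, which gives the lower bound. For $k>2$,
append $k-2$ decoupled constant eigenvalues equal to $1$.
\end{proof}

\section{Stationary values of the $k$th eigencurve}\label{sec:k}

In this section we prove the first bound in \eqref{eq:main}.

\subsection{Nearly collinear 2D-eigenvalues}

The following lemma takes the place of Lemma~\ref{lem:double}.

\begin{lemma}\label{lem:collinear}
Let $s>0$. There are no $k+1$ 2D-eigenvalues on $\lambda_k$ whose pairwise secant
slopes all lie in $[s,(1+1/k)s]$.
\end{lemma}
\begin{proof}
Suppose that $P_j=(\mu_j,v_j)$ with $\mu_0<\dots<\mu_k$ are such points, and let
$y_j=v_j-v_0$. Then $0<y_1<\dots<y_k$ and $y_j\ge s(\mu_j-\mu_0)$. By
Lemma~\ref{lem:secant}, the matrix $M=[x_i^HH(P_0)x_j]_{i,j=1}^k$ has
$M_{ii}=y_i$, and for $i<j$,
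\[
|M_{ij}|\le(\mu_i-\mu_0)\,|\sigma_{0i}-\sigma_{ij}|\le y_i/k\le\sqrt{y_iy_j}/k .
\]
After scaling to unit diagonal, $M$ is strictly diagonally dominant. Hence $M$ is
positive definite and $n_+(H(P_0))\ge k$, contrary to \eqref{eq:inertia}.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $A$ and $C$
be Hermitian of any order $n\ge k$, let $\|C\|\le1$, and let
$0<\epsilon\le\frac12$. Then every $\epsilon$-separated set of stationary values
of $\lambda_k$ on $[0,1]$ has at most $c_0k^8\log^4(1/\epsilon)$ elements.
\end{theorem}

We prove the theorem through three lemmas. Write $f=\lambda_k$. Fix
$0<\tau\le\frac12$ and a finite set $\mathcal M\subset[0,1]$ such that
$(\mu,f(\mu))$ is a 2D-eigenvalue for each $\mu\in\mathcal M$. Put
\[
L=\log(k/\tau),\qquad d_{\min}=\tau^2/(8k).
\]
The first lemma constructs a polygon with few vertices, along which the positive
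inertia is small, and which passes below all 2D-eigenvalues that matter.

\begin{lemma}\label{lem:polygon}
There is a piecewise affine 1-Lipschitz function $p\ge\min f$ on $[0,1]$ with
$O(k^2L)$ nodes, including $0$ and $1$, such that $n_+(H(a,p(a)))\le2k-2$ at every
node $a$. Furthermore, each $\mu\in\mathcal M$ satisfies one of the following:
\begin{enumerate}
\item[(i)] $\mu$ is within distance $\tau$ of a node;
\item[(ii)] $f(\mu)\le\min f+2\tau$;
\item[(iii)] $f(\mu)-p(\mu)\ge d_{\min}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g$ be the greatest convex minorant of $f$ on $[0,1]$, and let $h=f-g\ge0$.
The function $g$ is 1-Lipschitz, and $\min g=\min f$. Each point of its graph is
a convex combination of two points of the graph of $f$. Since $H$ is affine,
\eqref{eq:inertia} gives $n_+(H(\mu,g(\mu)))\le2k-2$. We take for $p$ the
piecewise affine interpolant of $g$ at nodes chosen in two stages.

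Let $c=1/(8k)$. Consider the numbers $s=\pm\tau(1+c)^j$, $j=0,1,\dots$, up to the
first $j$ with $|s|>1$. For each of them take as a node a minimizer of
$g(\mu)-s\mu$. These $O(kL)$ nodes divide $[0,1]$ into intervals. The interval
between the nodes for $-\tau$ and $\tau$ contains a minimizer of $g$, and
$|g'|\le\tau$ on it. Thus $p\le\min f+\tau$ there, and (ii) or (iii) holds. On
each of the other intervals $K$, up to mirror image, the secant slopes of $g$ lie
in $[s,(1+c)s]$ for some $s\ge\tau$.

Fix such an interval $K$. To each $\mu\in\mathcal M\cap K$ attach the closed
interval
\[
I_\mu=\{z\in K\ :\ 2cs\,|z-\mu|\le h(\mu)\}.
\]
If $I_\mu$ and $I_{\mu'}$ are disjoint, then $h(\mu)+h(\mu')<2cs|\mu-\mu'|$. The
secant slope of $f=g+h$ between $\mu$ and $\mu'$ then lies in
$[(1-2c)s,\,(1+3c)s]$. Since $(1+3c)/(1-2c)\le1+8c=1+1/k$,
Lemma~\ref{lem:collinear} shows that no $k+1$ of the intervals $I_\mu$ are
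pairwise disjoint.

Consequently there are at most $k$ points such that every $I_\mu$ contains one of
them. To find them, repeatedly select the interval with the smallest right
endpoint, and discard all intervals containing that endpoint. The selected
intervals are pairwise disjoint. We add their right endpoints as nodes, which
gives $O(k^2L)$ nodes in all.

Let $\mu\in\mathcal M\cap K$, and let $\rho$ be its distance from the nearest
node. Because $I_\mu$ contains a node, $h(\mu)\ge2cs\rho$. The functions $p$ and
$g$ agree at the nodes, and on $K$ both have slopes in $[s,(1+c)s]$. Hence
$p(\mu)-g(\mu)\le cs\rho$, and
\[
f(\mu)-p(\mu)\ge cs\rho\ge c\tau\rho .
\]
If (i) fails, then $\rho>\tau$ and (iii) follows.
\end{proof}

For consecutive nodes $a<b$, let $d(\mu)=f(\mu)-p(\mu)\le1$ and
\[
\mathcal M_{a,b}=\{\mu\in\mathcal M\ :\ a+\tau\le\mu\le b-\tau,\quad
d(\mu)\ge d_{\min}\}.
\]
The second lemma counts the values in the inner half of one box \eqref{eq:box}.

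\begin{lemma}\label{lem:onebox}
Let $\mu_c\in\mathcal M_{a,b}$ and $d_c=d(\mu_c)$. The values $f(\mu)$ for all
$\mu\in\mathcal M_{a,b}$ with
\begin{equation}\label{eq:half}
|\mu-\mu_c|\le\rho_c/8\qquad\mbox{and}\qquad|d(\mu)-d_c|\le d_c/8
\end{equation}
can be covered by $O(k^5L^2)$ intervals of length $3\tau$.
\end{lemma}
\begin{proof}
Let $\eta=d_{\min}/100$ and $\delta=\frac18\tau\eta(\tau^2/32)^k$, so that
$\log(1/\delta)=O(kL)$. We apply Lemma~\ref{lem:schur}. Here $r\le4k-4$, and
$r\ge1$ because $H(\mu_c,p(\mu_c))$ has a positive eigenvalue. The polynomial
$F=\det\widetilde S$ has degree $O(k^2L)$, so the set $Y$ of
Lemma~\ref{lem:bezout} has $O(k^4L^2)$ elements.

Over a component $J$ of $J_0\setminus Y$, the graphs of Lemma~\ref{lem:bezout}
cut $\mathcal B$ into open bands, and $n_+(\widetilde S)$ is constant on each
band. For $i\le k$, let $\zeta_{i,J}$ be the upper boundary of the highest band
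with $n_+(\widetilde S)\ge i$, provided that such a band exists and is not the
top band. By \eqref{eq:sandwich}, on $\mathcal B$ we have
\[
n_+(\widetilde S(\mu,\lambda))\ge i\ \ \mbox{if }\lambda<\lambda_i(\mu)-\delta,
\qquad
n_+(\widetilde S(\mu,\lambda))<i\ \ \mbox{if }\lambda\ge\lambda_i(\mu)+\delta .
\]
Hence, if $\mu'\in J$ and both points $(\mu',\lambda_i(\mu')\pm2\delta)$ lie in
$\mathcal B$, then $\zeta_{i,J}$ is defined and
\begin{equation}\label{eq:zeta}
|\zeta_{i,J}(\mu')-\lambda_i(\mu')|\le\delta .
\end{equation}

Let $\mu\in\mathcal M_{a,b}$ satisfy \eqref{eq:half}, and take $i$ and $t$ from
Lemma~\ref{lem:witness}. Then $\delta\le\tau t/8$ and $t\le\eta<\rho_c/8$, so
$[\mu-t,\mu+t]\subset J_0$. For $\mu'$ in this interval,
\[
|\lambda_i(\mu')\pm2\delta-p(\mu')-d(\mu)|\le\tau t/4+2t+2\delta\le4\eta<d_c/8 .
\]
Thus the points $(\mu',\lambda_i(\mu')\pm2\delta)$ lie in $\mathcal B$.

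If $[\mu-t,\mu+t]$ contains a point $y\in Y$, then $|f(\mu)-f(y)|\le\tau$.
Otherwise the interval lies in one component $J$, and \eqref{eq:zeta} holds on
it. By Lemma~\ref{lem:witness},
\[
\zeta_{i,J}(\mu\pm t)\ge\zeta_{i,J}(\mu)-\tau t/2-2\delta
>\zeta_{i,J}(\mu)-\tau t .
\]
This excludes the first two alternatives of Lemma~\ref{lem:bezout}. So
$|\zeta_{i,J}'|\le\tau$ on $J$, and the range of $\zeta_{i,J}$ has length at most
$\tau$. Moreover $|f(\mu)-\zeta_{i,J}(\mu)|\le\tau t/4+\delta\le\tau$.

Therefore one interval of length $3\tau$ for each $y\in Y$ and one for each pair
$(i,J)$ suffice. Their number is at most $|Y|+k(|Y|+1)=O(k^5L^2)$.
\end{proof}

The third lemma shows that few boxes are needed above one edge of the polygon.

\begin{lemma}\label{lem:oneedge}
The set $f(\mathcal M_{a,b})$ can be covered by $O(k^6L^3)$ intervals of length
$3\tau$.
\end{lemma}
\begin{proof}
Cut $[a+\tau,b-\tau]$ at its midpoint and at the points whose distance from $a$
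or from $b$ is $\tau(9/8)^j$, $j\ge0$. These are $O(L)$ cuts. Next choose heights
$0<h_1<\dots<h_q$ with $h_1<d_{\min}$, $h_q>1$, $h_{j+1}\le\frac98h_j$ and
$q=O(L)$, such that the lines extending the segments $p+h_j$ over $[a,b]$ are
transversal. Raising a point does not increase $n_+(H)$. Hence, by
Lemma~\ref{lem:cross}, the equation $d(\mu)=h_j$ has at most $4k-4$ solutions in
$(a,b)$. Cut at all these solutions as well.

We obtain $O(kL)$ closed pieces. Suppose that a piece contains a point
$\mu_c\in\mathcal M_{a,b}$. By the first cuts, its length is at most $\rho_c/8$.
By the second, $d$ stays within one interval $[h_j,h_{j+1}]$ on it. So
\eqref{eq:half} holds on the whole piece, and Lemma~\ref{lem:onebox} applies.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
The range of $f$ has length at most $1$. So the given set has at most
$1+1/\epsilon$ elements, and we may assume $k\le1/\epsilon$. Let $\mathcal M$
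contain one abscissa for each of its elements, and take $\tau=\epsilon/4$. Then
$L=O(\log(1/\epsilon))$.

Since $f$ is 1-Lipschitz, the values in cases (i) and (ii) of
Lemma~\ref{lem:polygon} are covered by $O(k^2L)$ intervals of length $2\tau$.
Every other point of $\mathcal M$ belongs to one of the $O(k^2L)$ sets
$\mathcal M_{a,b}$. By Lemma~\ref{lem:oneedge}, $f(\mathcal M)$ is covered by
$O(k^8L^4)$ intervals of length $3\tau<\epsilon$. Each of them contains at most
one of the given values. \hfill$\Box$

\section{Applications and limitations}\label{sec:app}

\subsection{Peaks and wells of an eigencurve}

Call $[a,b]\subset[0,1]$ an \emph{$\epsilon$-peak} of $\lambda_k$ if
$\max_{[a,b]}\lambda_k\ge\max\{\lambda_k(a),\lambda_k(b)\}+\epsilon$. An
\emph{$\epsilon$-well} is an $\epsilon$-peak of $-\lambda_k$. These are the local
optima that can be told apart at accuracy $\epsilon$. Their values need not be
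separated.

\begin{corollary}
Let $\|C\|\le1$ and $0<\epsilon\le\frac12$. A family of $\epsilon$-peaks of
$\lambda_k$ with disjoint interiors has at most
$kN_k(\epsilon/4)=O(k^9\log^4(1/\epsilon))$ members. The same holds for
$\epsilon$-wells.
\end{corollary}
\begin{proof}
Take a maximal $(\epsilon/4)$-separated set of stationary values. For each of its
elements $u$, choose a transversal horizontal line at a level in
$(u-3\epsilon/4,\,u-\epsilon/4)$. This line meets $\lambda_k$ at most $2k$ times,
by Lemma~\ref{lem:cross} applied between the first and the last intersection. The
maximum $v$ over a peak is a stationary value, so $|v-u|<\epsilon/4$ for some
$u$. The line for $u$ has its level in $(v-\epsilon,v)$, and so meets $\lambda_k$
at least twice in the interior of the peak. Thus each $u$ accounts for at most
$k$ peaks. For wells, use levels above $u$.
\end{proof}

\subsection{Operators}

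\begin{corollary}
The upper bounds of Theorems~\ref{thm:two} and~\ref{thm:main} remain true if $A$
is a self-adjoint operator that is bounded above and has compact resolvent, and
$C$ is self-adjoint with $\|C\|\le1$.
\end{corollary}
\begin{proof}
Given finitely many 2D-eigenvalues $(\mu_j,\lambda_k(\mu_j))$, compress $A$ and
$C$ to the span of all eigenvectors of the operators $A-\mu_jC$ for eigenvalues
at least $\lambda_k(\mu_j)$. This space is finite dimensional. The given points
are 2D-eigenvalues on the $k$th eigencurve of the compressed pair.
\end{proof}

For example, the bounds apply to the $k$th Dirichlet eigenvalue of
$-\Delta+q+\mu r$, $0\le\mu\le1$, on a bounded domain, where $q$ and $r$ are real
and bounded and $|r|\le1$. They do not depend on the domain, its dimension or the
potential $q$.

\subsection{Minimax of two real Rayleigh quotients}

The minimax of two Rayleigh quotients is one of the applications of the 2DEVP in
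\cite{I,II}. The related trust region subproblem has at most one local minimizer
that is not global \cite{Mar}. The real minimax problem behaves differently.

\begin{corollary}
Let $A_0,A_1$ be real symmetric with $\|A_0-A_1\|\le1$, and let
$\phi(x)=\max\{x^TA_0x,\,x^TA_1x\}$ on the unit sphere of $\mathbb R^n$.
\begin{enumerate}
\item[(i)] For $0<\epsilon\le\frac12$, an $\epsilon$-separated set of local
minimum values of $\phi$ has at most $4\log_2(1/\epsilon)+10$ elements.
\item[(ii)] For every $m\ge1$ there is such a pair with $m$ local minimum values
that are $2^{-20m-1}$-separated.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $A=-A_0$, $C=A_1-A_0$ and $\psi=-\phi$. Then
$\psi(x)=\min_{0\le\mu\le1}x^T(A-\mu C)x$, so $\psi\le\lambda_1(\mu)$ for all
$\mu\in[0,1]$.

For (i), let $x$ be a local maximizer of $\psi$ that is not global, and let
$v=\psi(x)$. If $x^TCx\ne0$, then $\psi$ is a single Rayleigh quotient near $x$,
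so $v$ equals $\lambda_1(0)$ or $\lambda_1(1)$ and $x$ is global. Hence
$x^TCx=0$. The first order condition gives $\mu\in[0,1]$ with $Hx=0$, where
$H=H(\mu,v)$. If $Cx=0$, then $Ax=vx$, and testing the directions $x+ty$ with
small $t$ shows $\psi(y)\le v$ for all unit $y$. Hence $Cx\ne0$.

Near $x$, the unit vectors $z$ with $z^TCz=0$ therefore form a manifold with
tangent space $\{x,Cx\}^\perp$, and $\psi(z)-v=z^THz$ on it. So $H$ is negative
semidefinite on this tangent space, and thus on $\{Cx\}^\perp$. This gives
$n_+(H)\le1$. Since $v<\lambda_1(\mu)$, we conclude that $v$ is a stationary
value of $\lambda_2$. Now apply Theorem~\ref{thm:two}, and add the global value.

For (ii), take the pair \eqref{eq:arrow} and replace $C$ by $C+sI$, where $s$ is
small and is not a critical value of any $\widetilde\lambda_i'$ on $[0,1]$. By
Lemma~\ref{lem:arrow}, $\lambda_2$ still has $m$ local maxima $(\mu,v)$ with
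$0<\mu<1$ and with the required separation. At each of them $\lambda_2$ is simple
and $\lambda_2''<0$. Let $x$ be the 2D-eigenvector and $H=H(\mu,v)$. By
\cite[Lemma~2.1]{III}, the vector $y=H^\dagger Cx$ satisfies $Hy=Cx$ and
$y^THy=-\lambda_2''/2>0$. As $n_+(H)=1$, it follows that $H$ is negative definite
on $\{x,Cx\}^\perp$. For $e\perp x$ and $z=(x+e)/\|x+e\|$ we have
\[
\|x+e\|^2(\psi(z)-v)\le e^THe-\min\{\mu,1-\mu\}\,|2e^TCx+e^TCe| .
\]
For a small fixed $\kappa>0$, the first term is nonpositive when
$|e^TCx|\le\kappa\|e\|$. For all other small $e$ the second term dominates. So
$x$ is a local maximizer of $\psi$ with value $v$.
\end{proof}

\subsection{Two examples}

The dependence on $k$ cannot be removed from Theorem~\ref{thm:main}, and the
restriction to one parameter is essential.

\begin{example}
Let $k\ge2$, and let $A-\mu C$ be diagonal with the $2k-2$ entries
$j/(2k)\pm(\mu-j/k)$, $1\le j\le k-1$. At $\mu=j/k$, the two lines with index $j$
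cross with slopes of opposite sign. Each other pair has one line above and one
line below the crossing. So $(j/k,\,j/(2k))$ is a 2D-eigenvalue on $\lambda_k$,
and $N_k(1/(2k))\ge k-1$.
\end{example}

\begin{example}
Let $m\ge2$ and $\beta_j=(m+j)/m^2$ for $1\le j\le m$. Choose unit vectors
$u_0,\dots,u_m\in\mathbb R^2$ in counterclockwise order, with angle $2\beta_j$
between $u_{j-1}$ and $u_j$. The total angle is at most $4$. For
$\mu\in\mathbb R^2$ with $\|\mu\|\le1$, the second largest eigenvalue of
\[
\begin{bmatrix}1+\mu_1&\mu_2\\\mu_2&1-\mu_1\end{bmatrix}
\oplus\Diag(u_0^T\mu,\dots,u_m^T\mu)
\]
is $\max\{1-\|\mu\|,\ \max_ju_j^T\mu\}$. In the sector between $u_{j-1}$ and
$u_j$ it is at least $\max\{1-\|\mu\|,\ \|\mu\|\cos\beta_j\}$, with equality on
the bisector. It therefore has a local minimum with value
\[
\frac{\cos\beta_j}{1+\cos\beta_j}=\frac12\bigl(1-\tan^2(\beta_j/2)\bigr).
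\]
Consecutive values differ by at least $(\beta_{j+1}^2-\beta_j^2)/8\ge1/(4m^3)$.
Thus with two parameters the second eigenvalue can have $\Omega(\epsilon^{-1/3})$
local minimum values that are $\epsilon$-separated.
\end{example}

\section{Conclusions}\label{sec:con}

We have shown that for $\|C\|\le1$ and $0\le\mu\le1$, the number of
$\epsilon$-separated stationary values of $\lambda_k(A-\mu C)$ is bounded by a
polynomial in $k$ and $\log(1/\epsilon)$, independently of the dimension and of
$A$. For $k=2$ the exact order is $\log(1/\epsilon)$. For fixed $k\ge3$ it lies
between $\log(1/\epsilon)$ and $\log^4(1/\epsilon)$, and we have not determined
it. The bound is informative only when $k$ is small, so it does not cover the
distance to instability, where $k=n/2$. The proof is not an algorithm, because
the polygon in Lemma~\ref{lem:polygon} is built from the 2D-eigenvalues
themselves. We leave open whether all these values can be located to accuracy
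$\epsilon$ with a comparable number of the linear solves used by the 2DRQI.

\end{document}
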